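# Max-Min SINR Constraint Decoupling—Exact Gaps and Extremal Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how accurately the max-min signal-to-interference-plus-noise ratio (SINR) under several positively weighted sum power constraints is predicted by subproblems that each keep only a few constraints. Cai, Quek, Tan, and Low stated that one constraint per subproblem gives the exact value. We show that this fails once transmit beamformers are optimized, and we determine the worst-case error over all channels and budgets. First, we fix the receive beamformers. Subproblems with $k$ constraints are always exact if and only if $k$ is at least the rank of the weight matrix. For $k=1$, we characterize the worst-case ratio exactly for every weight matrix. If the weights have dynamic range $\kappa$, its sharp bound is the root $r\ge1$ of $r^{3/2}+(r-1)\sqrt{r+1}=(\kappa+\kappa^{-1})/2$, which grows as $(\kappa/4)^{2/3}$. For general $k$, the worst-case relative error over networks of all sizes is of order $\min\{x,x^{2/3}\}$, where $x=(\sqrt\kappa-1)^2/k$. Next, we optimize the receive beamformers as well. The worst-case ratio for $k=1$ is then exactly the dynamic range, for every weight matrix.**

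***Index Terms*—Beamforming, constraint decoupling, Kantorovich inequality, uplink-downlink duality.**

## I. Introduction

Coordinated downlinks are usually subject to many power constraints, such as one budget per base station and one interference limit per protected receiver. The max-min SINR problem is much simpler with a single constraint. It is therefore attractive to solve one subproblem per constraint and keep the smallest value. We call this procedure decoupling.

Decoupling is exact for receive beamforming in the multiple access channel [2] and for power control with fixed beamformers [1, Corollary 1]. In [1, Theorem 4], it was stated to be exact for multiple-input-single-output (MISO) transmit beamforming too. An extension to the multiple-input-multiple-output (MIMO) problem was also announced there. Both claims turn out to be false, which raises the question studied here: *how much does decoupling lose, and how many constraints must a subproblem keep?*

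The established treatment of multiple constraints combines uplink-downlink duality [3] and conic reformulation [4] with a search over linear combinations of the constraints [5]–[9]. This approach allows several constraints to be active, and it is exact in the MISO case. However, it works with all the constraints at once. We know of no earlier result that determines the loss from keeping only some of them.

The first contribution of this paper is the exact worst-case loss of MISO decoupling for every positive weight matrix. We compare an arbitrary network with star networks, in which one transmitter interferes with all the other streams. The comparison shows that stars are extremal. A refinement of the Kantorovich inequality [10] then gives a sharp closed-form bound in terms of the dynamic range of the weights.

The second contribution is a valid form of the decoupling principle. For dynamic range $\kappa$, subproblems with $\lceil(\sqrt\kappa-1)^2/\epsilon\rceil$ constraints determine the MISO optimum within a factor $1+\epsilon$, regardless of the size of the network. We find the error for every subproblem size up to absolute constants. The upper bound borrows Maurey's sampling method [11], and is in the spirit of dimension-free Helly theorems [12], [13].

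The third contribution is the exact worst-case loss in the MIMO problem, where no such dimension-free repair is possible.

Section II gives the model. Sections III and IV treat the MISO and MIMO problems. Section V evaluates the bounds, and Section VI concludes. Proofs are collected in the Appendix.

We use the following notation.

- Inequalities, products $\mathbf a\circ\mathbf b$, and quotients $\mathbf a/\mathbf b$ of vectors are componentwise.
- $\Delta_n$ is the set of probability vectors in $\mathbb R^n$.
- $(\cdot)^\top$ is the transpose and $(\cdot)^\dagger$ is the conjugate transpose.

## II. System Model

We adopt the model of [1]. There are $L$ streams. Stream $l$ has power $p_l\ge0$ and unit-norm transmit and receive beamformers $\mathbf u_l$ and $\mathbf v_l$. The channel from the transmitter of stream $i$ to the receiver of stream $l$ is an arbitrary complex matrix $\mathbf H_{li}$, and

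$$\mathsf{SINR}_l=\frac{p_l|\mathbf v_l^\dagger\mathbf H_{ll}\mathbf u_l|^2}{1+\sum_{i\ne l}p_i|\mathbf v_l^\dagger\mathbf H_{li}\mathbf u_i|^2}.$$

Noise powers and stream priorities have been absorbed into the channels. A design *achieves* $\gamma$ if $\mathsf{SINR}_l\ge\gamma$ for all $l$.

In the *MISO problem*, the $\mathbf v_l$ are fixed, and we write $\mathbf h_{li}=\mathbf H_{li}^\dagger\mathbf v_l$. In the *MIMO problem*, they are optimized too. The direct channels ($\mathbf h_{ll}$ or $\mathbf H_{ll}$, respectively) are assumed nonzero.

The weight matrix $\mathbf W\in\mathbb R_{>0}^{J\times L}$ has rows $\mathbf w_j^\top$, and the budget vector is $\bar{\mathbf P}>\mathbf 0$. For nonempty $K\subseteq\{1,\dots,J\}$, let

$$\mathcal S^K:=\max\Big\{\min_l\mathsf{SINR}_l\ :\ \mathbf w_j^\top\mathbf p\le\bar P_j\ \text{ for all } j\in K\Big\}.$$

The true optimum and the decoupled values are

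$$\mathcal S:=\mathcal S^{\{1,\dots,J\}},\qquad \mathcal D_k:=\min_{1\le|K|\le k}\mathcal S^K\ \ge\ \mathcal S.$$

Suprema over channels range over all antenna numbers. Our upper bounds therefore also cover streams that share a transmitter. Our lower bounds use one transmitter per stream.

Scaling a row of $\mathbf W$ can be offset by scaling its budget. Scaling a column can be offset by scaling the channels leaving that stream's transmitter. Worst-case ratios are thus invariant under both operations, and we define the *dynamic range*

$$\kappa(\mathbf W):=\inf_{\mathbf a,\mathbf b>\mathbf 0}\ \frac{\max_{j,l}a_jw_{jl}b_l}{\min_{j,l}a_jw_{jl}b_l}.$$

This is a classical quantity in matrix scaling [14].

**Lemma 1:** The rows and columns of $\mathbf W$ can be scaled so that every row has minimum $1$ and every column has maximum $\kappa(\mathbf W)$.

*Proof:* See Appendix A.

## III. Transmit Beamforming and Power Control

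This section concerns the MISO problem.

### A. When Decoupling Is Exact

Consider two streams. The first has two antennas and $\sqrt{p_1}\mathbf u_1=(a,b)^\top$, and the channels are such that

$$\mathsf{SINR}_1=|a+b|^2,\qquad \mathsf{SINR}_2=\frac{p_2}{1+|b|^2}.$$

Impose $4p_1+p_2\le7$ and $p_1+4p_2\le10$.

- Under the first constraint alone, $a=b=1/\sqrt2$ and $p_2=3$ achieve $2$.
- Under the second alone, $a=\sqrt2$, $b=0$, and $p_2=2$ achieve $2$.

Together the constraints imply $p_1+p_2\le3.4$. But any design achieving $2$ has

$$p_1+p_2\ge2+|a|^2+3|b|^2\ge2+\tfrac34|a+b|^2\ge3.5.$$

Hence $\mathcal S<2\le\mathcal D_1$, contrary to [1, Theorem 4]. Both values are continuous in the channels, so the failure persists under small perturbations.

The proof in [1, Appendix F] identifies the achievable downlink values with those achievable in all $J$ dual uplinks. The difficulty is that these uplinks may need different beamformers. The relaxation in [1, Corollary 2] is nevertheless tight, by convex duality (Lemma 3 below). The exact decoupling statement is as follows.

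**Theorem 1:** Fix $\mathbf W$ and $k\ge1$. In the MISO problem, $\mathcal D_k=\mathcal S$ for all channels and budgets if and only if $k\ge\operatorname{rank}\mathbf W$.

*Proof:* See Appendix C.

### B. Exact Gap of Single-Constrained Subproblems

Let $\Gamma(\mathbf W)$ be the supremum of $\mathcal D_1/\mathcal S$ over all MISO channels and budgets. For a stream $l$, $\boldsymbol\pi\in\Delta_L$, $r>0$, and $\mathbf y>\mathbf 0$, define

$$\Phi_{l,\boldsymbol\pi}(r,\mathbf y):=\Big(\frac{\pi_l}{r\,y_l}+\sum_{i\ne l}\frac{\pi_i}{r^2y_i}\Big)^{-1}.$$

**Theorem 2:** $\Gamma(\mathbf W)$ is the least $r\ge1$ such that

$$\sum_{j=1}^J\theta_j\,\Phi_{l,\boldsymbol\pi}\big(r,\ \mathbf w_j/\mathbf W^\top\boldsymbol\theta\big)\ge1\tag{1}$$

for all $l$, $\boldsymbol\pi\in\Delta_L$, and $\boldsymbol\theta\in\Delta_J$. The supremum is approached by star networks, in which only one transmitter causes interference or has more than one antenna.

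*Proof:* See Appendix D.

The two powers of $r$ have a simple origin. In the dual uplink, the weight of stream $l$ acts directly as its noise. The other weights reach it only through the powers of interfering streams, which themselves grow with the SINR target.

For $\kappa\ge1$, let $\Psi(\kappa)$ be the unique root $r\ge1$ of

$$r^{3/2}+(r-1)\sqrt{r+1}=\frac{\kappa+\kappa^{-1}}2.\tag{2}$$

Let $\chi(\mathbf W):=\max_{j,m,l,i}w_{jl}w_{mi}/(w_{ji}w_{ml})$ be the largest cross ratio of $\mathbf W$.

**Theorem 3:** For every positive $\mathbf W$,

$$\Psi\big(\sqrt{\chi(\mathbf W)}\big)\le\Gamma(\mathbf W)\le\Psi\big(\kappa(\mathbf W)\big).$$

If $J=2$ or $L=2$, the two bounds coincide.

*Proof:* See Appendix E.

Thus $\Psi(\kappa)$ is the best bound valid for all weights of dynamic range $\kappa$. Expanding (2) gives

$$\Psi(\kappa)-1\sim(3-2\sqrt2)(\kappa-1)^2\quad(\kappa\to1),\qquad \Psi(\kappa)\sim(\kappa/4)^{2/3}\quad(\kappa\to\infty).$$

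### C. Subproblems With Several Constraints

Let $\Gamma_k(\kappa)$ be the supremum of $\mathcal D_k/\mathcal S$ over all MISO instances, of any size, with $\kappa(\mathbf W)\le\kappa$.

**Theorem 4:** Let $k\ge1$, $\kappa\ge1$, and $x=(\sqrt\kappa-1)^2/k$. Then $\Gamma_k(\kappa)\le1+x$, and

$$\tfrac1{100}\min\{x,x^{2/3}\}\le\Gamma_k(\kappa)-1\le4\min\{x,x^{2/3}\}.$$

*Proof:* See Appendix F.

Exact decoupling may need $\min\{J,L\}$ constraints. By contrast, the number needed for a given accuracy depends only on the dynamic range.

## IV. Joint Transmit and Receive Beamforming

Optimizing the receivers destroys the convexity used in Section III, and the worst-case loss becomes larger.

**Theorem 5:** In the MIMO problem, for every positive $\mathbf W$, the supremum of $\mathcal D_1/\mathcal S$ over all channels and budgets equals $\kappa(\mathbf W)$. Moreover, if $J=L\ge2$, $\kappa\ge1$, and $\mathbf W=\mathbf 1\mathbf 1^\top+(\kappa-1)\mathbf I$, then the supremum of $\mathcal D_{J-1}/\mathcal S$ equals $\kappa$.

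*Proof:* See Appendix G.

In the second statement, keeping all constraints but one is no better in the worst case than keeping only one. Hence Theorem 4 has no MIMO analogue.

## V. Numerical Examples

The table gives the sharp worst-case value of $\mathcal D_1/\mathcal S$ in decibels, from (2) and Theorem 5.

| Dynamic range $\kappa$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Fixed beamformers [1] | 0 | 0 | 0 | 0 | 0 |
| MISO | 0.35 | 1.32 | 3.26 | 9.42 | 16.0 |
| MIMO | 3.01 | 6.02 | 10 | 20 | 30 |

For $\kappa=4$, Theorem 4 shows that subproblems with ten constraints are within $10\%$ of the MISO optimum, however large $J$ is.

Per-base-station budgets are modeled in [1] by giving the streams of other cells a small weight $\epsilon$. With two cells, $\kappa=1/\epsilon$. The worst-case MISO ratio then diverges as $(4\epsilon)^{-2/3}$. With $J$ cells, $\mathbf W$ has rank $J$, so exactness for all channels and budgets requires all $J$ constraints.

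## VI. Conclusion

We determined the worst-case accuracy of constraint decoupling in max-min SINR beamforming. For single-constrained subproblems, the ratio is $1$ with fixed beamformers, grows as $\kappa^{2/3}$ with transmit beamforming, and equals $\kappa$ with joint transmit and receive beamforming. In the MISO case, a number of constraints independent of the network size restores any prescribed accuracy.

These are worst-case results. The exact constants in Theorem 4 for $k\ge2$ remain open, as does the sharp gap when all streams share a single transmitter.

## Appendix

### A. Review of Duality and Scaling

For the MISO problem and $\mathbf w>\mathbf 0$, let $\phi(\gamma,\mathbf w)$ be the minimum of $\mathbf w^\top\mathbf p$ over all designs achieving $\gamma$. It is $\infty$ if there is no such design. As a minimum of linear functions, it is concave and homogeneous in $\mathbf w$. We use the following standard form of uplink-downlink duality.

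**Lemma 2 ([3], [6]):** If $\gamma>0$ and $\phi(\gamma,\mathbf w)<\infty$, there is $\mathbf q>\mathbf 0$ with $\mathbf 1^\top\mathbf q=\phi(\gamma,\mathbf w)$ and

$$\max_{\mathbf u\ne\mathbf 0}\frac{|\mathbf h_{ll}^\dagger\mathbf u|^2}{w_l\|\mathbf u\|^2+\sum_{i\ne l}q_i|\mathbf h_{il}^\dagger\mathbf u|^2}=\frac{\gamma}{q_l}\quad\text{for all }l.\tag{3}$$

The next lemma is the convex duality of [4], [5]. We include its proof so as not to rely on [1, Corollary 2].

**Lemma 3:** For $\gamma>0$, we have $\mathcal S^K\ge\gamma$ if and only if $\phi(\gamma,\mathbf W^\top\boldsymbol\theta)\le\boldsymbol\theta^\top\bar{\mathbf P}$ for all $\boldsymbol\theta\in\Delta_J$ supported in $K$.

*Proof:* Necessity is immediate. For sufficiency, put $\mathbf x_l=\sqrt{p_l}\mathbf u_l$ and rotate phases so that $\mathbf h_{ll}^\dagger\mathbf x_l\ge0$. Achieving $\gamma$ then means

$$\mathbf h_{ll}^\dagger\mathbf x_l\ge\sqrt\gamma\,\Big(1+\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf x_i|^2\Big)^{1/2}\quad\text{for all }l,$$

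which defines a closed convex set. Each cost $\sum_lw_{jl}\|\mathbf x_l\|^2$ is convex and coercive. So the budget vectors in $\mathbb R^K$ that suffice for $\gamma$ form a closed, convex, upward closed set, which is nonempty because $\phi$ is finite. If $(\bar P_j)_{j\in K}$ lies outside this set, a strictly separating hyperplane has a nonnegative normal. This normal gives a violating $\boldsymbol\theta$. ∎

*Proof of Lemma 1:* Let $M_{jm}=\max_lw_{jl}/w_{ml}$. Apply Brouwer's theorem to the normalization of the map $\mathbf z\mapsto(\max_jz_jM_{jm})_m$ on $\Delta_J$. This gives $\mathbf z>\mathbf 0$ and $\lambda>0$ with $\max_jz_jM_{jm}=\lambda z_m$ for all $m$. The scaled matrix

$$w'_{ml}=\frac{\lambda z_mw_{ml}}{\max_jz_jw_{jl}}$$

has column maxima $\lambda$ and row minima $\lambda z_m/\max_jz_jM_{jm}=1$. Hence $\kappa(\mathbf W)\le\lambda$.

Conversely, consider any further scaling $a_jw'_{jl}b_l$. Choose $m$ minimizing $a_m$, then $l$ with $w'_{ml}=1$, then $j$ with $w'_{jl}=\lambda$. Entries $(j,l)$ and $(m,l)$ have ratio at least $\lambda$. ∎

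### B. Comparison With Star Networks

**Lemma 4:** Let $\gamma>0$, $r\ge1$, and $\bar{\mathbf w}>\mathbf 0$. Suppose that some MISO design achieves $r\gamma$. Then there are $\mathbf q>\mathbf 0$ with $\mathbf 1^\top\mathbf q=\phi(\gamma,\bar{\mathbf w})$ and $\boldsymbol\pi^1,\dots,\boldsymbol\pi^L\in\Delta_L$ such that

$$\phi(r\gamma,\mathbf w)\ge\sum_lq_l\,\Phi_{l,\boldsymbol\pi^l}(r,\mathbf w/\bar{\mathbf w})\quad\text{for all }\mathbf w>\mathbf 0.$$

*Proof:* Take $\mathbf q$ from Lemma 2 for $(\gamma,\bar{\mathbf w})$. Put

$$\mathbf C_l=\bar w_l\mathbf I+\sum_{i\ne l}q_i\mathbf h_{il}\mathbf h_{il}^\dagger,\qquad\mathbf f_l=\mathbf C_l^{-1}\mathbf h_{ll}.$$

The maximum in (3) equals $\mathbf f_l^\dagger\mathbf C_l\mathbf f_l$. Define

$$d_l=\frac{q_l\bar w_l\|\mathbf f_l\|^2}{\gamma}>0,\qquad A_{li}=\frac{q_lq_i|\mathbf h_{il}^\dagger\mathbf f_l|^2}{\gamma}\ \ (i\ne l),\qquad A_{ll}=0.$$

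Then (3) reads $\mathbf d+\mathbf A\mathbf 1=\mathbf 1$. The row sums of $\mathbf A$ are below one, so the series

$$\boldsymbol\Pi=\sum_{m\ge0}\mathbf A^m\operatorname{diag}(\mathbf d)$$

converges, and $\boldsymbol\Pi\mathbf 1=(\mathbf I-\mathbf A)^{-1}\mathbf d=\mathbf 1$. Let $\boldsymbol\pi^l$ be row $l$ of $\boldsymbol\Pi$. It does not depend on $\mathbf w$.

Now take $\mathbf q'$ from Lemma 2 for $(r\gamma,\mathbf w)$. Put $\mathbf y=\mathbf w/\bar{\mathbf w}$ and $\mathbf z=\mathbf q/\mathbf q'$. For any $\mathbf u$,

$$\mathbf h_{ll}^\dagger\mathbf u=\bar w_l\mathbf f_l^\dagger\mathbf u+\sum_{i\ne l}q_i(\mathbf f_l^\dagger\mathbf h_{il})(\mathbf h_{il}^\dagger\mathbf u).$$

The Cauchy–Schwarz inequality gives

$$|\mathbf h_{ll}^\dagger\mathbf u|^2\le\Big(w_l\|\mathbf u\|^2+\sum_{i\ne l}q'_i|\mathbf h_{il}^\dagger\mathbf u|^2\Big)\,\frac{\gamma}{q_l}\Big(\frac{d_l}{y_l}+\sum_iA_{li}z_i\Big).$$

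By (3) for $\mathbf q'$, it follows that $r\mathbf z\le\mathbf d/\mathbf y+\mathbf A\mathbf z$. Iterating,

$$\mathbf z\le\sum_{m\ge0}r^{-m-1}\mathbf A^m\operatorname{diag}(\mathbf d)\,(\mathbf 1/\mathbf y).$$

The matrix in the term $m=0$ is diagonal, and every later term carries a factor at most $r^{-2}$. Hence

$$z_l\le\frac{\Pi_{ll}}{r\,y_l}+\sum_{i\ne l}\frac{\Pi_{li}}{r^2y_i}.$$

That is, $q'_l\ge q_l\Phi_{l,\boldsymbol\pi^l}(r,\mathbf y)$. Summing over $l$ completes the proof. ∎

Each term in Lemma 4 is realized in the limit by a *star network*. Fix a hub stream $l$, a nonzero vector $\mathbf c\ge\mathbf 0$, and $R>0$.

- The hub transmitter has $L$ antennas. Its direct channel has entry $\sqrt{c_l}$ at antenna $l$ and $\sqrt{Rc_i}$ at antenna $i\ne l$.
- Each other stream $i$ has one antenna and direct amplitude $\sqrt R$. Its receiver hears hub antenna $i$ with amplitude $R$.
- All other channels vanish.

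If the hub uses $\sqrt{p_l}\mathbf u_l=\boldsymbol\xi$, stream $i$ needs $p_i\ge\gamma/R+\gamma R|\xi_i|^2$. The least total cost for this $\boldsymbol\xi$ is

$$w_l|\xi_l|^2+\sum_{i\ne l}(w_l+\gamma Rw_i)|\xi_i|^2+\frac\gamma R\sum_{i\ne l}w_i.$$

Minimizing subject to $|\mathbf h_{ll}^\dagger\boldsymbol\xi|^2\ge\gamma$ by Cauchy–Schwarz, the function $\phi$ of the star is

$$\phi_R(\gamma,\mathbf w)=\Big(\frac{c_l}{\gamma w_l}+\sum_{i\ne l}\frac{c_i}{\gamma^2w_i+\gamma w_l/R}\Big)^{-1}+\frac\gamma R\sum_{i\ne l}w_i.\tag{4}$$

For $\mathbf c=\boldsymbol\pi\circ\bar{\mathbf w}$, as $R\to\infty$,

$$\phi_R(\gamma,\mathbf w)\to\Phi_{l,\boldsymbol\pi}(\gamma,\mathbf w/\bar{\mathbf w}),\qquad\text{and in particular}\qquad\phi_R(1,\bar{\mathbf w})\to1.\tag{5}$$

### C. Proof of Theorem 1

Suppose $k\ge\operatorname{rank}\mathbf W$, and let $\gamma=\mathcal D_k$. Given $\boldsymbol\theta\in\Delta_J$, minimize $\boldsymbol\eta^\top\bar{\mathbf P}$ over $\boldsymbol\eta\ge\mathbf 0$ with $\mathbf W^\top\boldsymbol\eta=\mathbf W^\top\boldsymbol\theta$. A basic optimal solution has at most $k$ nonzero entries. Lemma 3 and homogeneity give

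$$\phi(\gamma,\mathbf W^\top\boldsymbol\theta)\le\boldsymbol\eta^\top\bar{\mathbf P}\le\boldsymbol\theta^\top\bar{\mathbf P}.$$

By Lemma 3 again, $\mathcal S\ge\gamma$.

Suppose $k<\operatorname{rank}\mathbf W$. By dimension, some $\bar{\mathbf w}=\mathbf W^\top\bar{\boldsymbol\theta}$ with $\bar{\boldsymbol\theta}\in\Delta_J$ lies in no cone generated by $k$ rows. Take the star with $R=1$ and $\mathbf c=\mathbf 1$, and put $\mathbf p=\nabla_{\mathbf w}\phi_1(1,\bar{\mathbf w})>\mathbf 0$.

By (4), $\phi_1(1,\cdot)$ is a linear function plus $(\sum_i1/z_i)^{-1}$, where $\mathbf z$ is an invertible linear image of $\mathbf w$. Cauchy–Schwarz therefore gives $\phi_1(1,\mathbf w)\le\mathbf w^\top\mathbf p$, with equality exactly for multiples of $\bar{\mathbf w}$.

Set $\bar{\mathbf P}=\mathbf W\mathbf p$. At $\gamma=1$, the inequality of Lemma 3 is strict for every $\boldsymbol\theta$ with at most $k$ nonzero entries. By compactness it persists for some $\gamma>1$, so $\mathcal D_k>1$. At $\bar{\boldsymbol\theta}$ it fails for every $\gamma>1$, so $\mathcal S\le1$. ∎

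### D. Proof of Theorem 2

The left side of (1) is continuous and increasing in $r$, and tends to infinity uniformly in the other parameters. So the least admissible value $r_*$ exists.

For any instance, put $\gamma=\mathcal D_1/r_*$. Then $\phi(r_*\gamma,\mathbf w_j)\le\bar P_j$ for all $j$. Given $\boldsymbol\theta\in\Delta_J$, apply Lemma 4 with $\bar{\mathbf w}=\mathbf W^\top\boldsymbol\theta$, followed by (1):

$$\boldsymbol\theta^\top\bar{\mathbf P}\ge\sum_lq_l\sum_j\theta_j\Phi_{l,\boldsymbol\pi^l}(r_*,\mathbf w_j/\bar{\mathbf w})\ge\sum_lq_l=\phi(\gamma,\bar{\mathbf w}).$$

Lemma 3 gives $\mathcal S\ge\gamma$. Hence $\Gamma(\mathbf W)\le r_*$.

Conversely, let $1\le r<r_*$, and let $(l,\boldsymbol\pi,\boldsymbol\theta)$ violate (1). Put $\bar{\mathbf w}=\mathbf W^\top\boldsymbol\theta$. Take the star with hub $l$ and $\mathbf c=\boldsymbol\pi\circ\bar{\mathbf w}$, and set $\bar P_j=\phi_R(r,\mathbf w_j)$. Then $\mathcal D_1\ge r$. By (5), $\boldsymbol\theta^\top\bar{\mathbf P}<\phi_R(1,\bar{\mathbf w})$ for large $R$, so $\mathcal S<1$. ∎

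### E. Proof of Theorem 3

Fix $r\ge1$, $l$, $\boldsymbol\pi$, and $\boldsymbol\theta$. Let $\bar{\mathbf w}=\mathbf W^\top\boldsymbol\theta$, $a_l=r$, and $a_i=r^2$ for $i\ne l$. Define $\boldsymbol\mu\in\Delta_L$ by $\mu_i\propto\pi_i\bar w_i/a_i$, and put

$$Q(\mathbf w)=\Big(\sum_i\mu_iw_i\Big)\Big(\sum_i\frac{\mu_i}{w_i}\Big).$$

Since $\sum_i\pi_i=1$, the left side of (1) equals

$$\Big(\sum_i\frac{\mu_ia_i}{\bar w_i}\Big)\sum_j\theta_j\frac{\boldsymbol\mu^\top\mathbf w_j}{Q(\mathbf w_j)}.\tag{6}$$

For $\kappa\ge1$ and $t\in[0,1]$, define

$$B(t)=t^2+(1-t)^2+(\kappa+\kappa^{-1})t(1-t),\qquad N(t)=\big(\sqrt r\,t+r(1-t)\big)^2.$$

Then

$$N(t)-B(t)=(r-1)t^2+(r^2-1)(1-t)^2-(\kappa+\kappa^{-1}-2r^{3/2})\,t(1-t).$$

This is nonnegative on $[0,1]$ exactly when $\kappa+\kappa^{-1}-2r^{3/2}\le2\sqrt{(r-1)(r^2-1)}$. By (2),

$$N\ge B\text{ on }[0,1]\iff r\ge\Psi(\kappa).\tag{7}$$

*Upper bound.* Let $\kappa=\kappa(\mathbf W)$ and $r=\Psi(\kappa)$. By Lemma 1, we may assume that all weights lie in $[1,\kappa]$. The function $Q$ is convex in each coordinate separately, so its maximum on $[1,\kappa]^L$ occurs at a vertex. There it equals $B(t)$, where $t\ge\mu_l$ is the $\boldsymbol\mu$-mass of the coordinates equal to coordinate $l$. By Cauchy–Schwarz, (6) is at least

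$$\frac{(\sum_i\mu_ia_i/\bar w_i)(\sum_i\mu_i\bar w_i)}{B(t)}\ge\frac{(\sum_i\mu_i\sqrt{a_i})^2}{B(t)}=\frac{N(\mu_l)}{B(t)}\ge\frac{N(t)}{B(t)}\ge1.\tag{8}$$

The last two steps use that $N$ is nonincreasing, and (7). Theorem 2 gives $\Gamma(\mathbf W)\le r$.

*Lower bound.* Let $\kappa=\sqrt{\chi(\mathbf W)}$, and assume $\kappa>1$, as otherwise there is nothing to prove. After scaling and relabeling, $\mathbf W$ has the leading submatrix $\left(\begin{smallmatrix}1&\kappa\\\kappa&1\end{smallmatrix}\right)$. Let $1\le r<\Psi(\kappa)$. By (7), there is $t\in(0,1)$ with $N(t)<B(t)$.

Take $l=1$ and $\boldsymbol\mu=(t,1-t,0,\dots,0)$. Choose $\boldsymbol\theta$ supported on the first two rows so that $\bar w_2/\bar w_1=\sqrt r$. This is possible because (2) implies $r\le\kappa$. Finally, take $\pi_i\propto\mu_ia_i/\bar w_i$.

Both rows have $Q(\mathbf w_j)=B(t)$, and the Cauchy–Schwarz step in (8) is an equality. So (6) equals $N(t)/B(t)<1$, and $\Gamma(\mathbf W)>r$.

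*Equality cases.* If $J=2$, scale one row so that all ratios $w_{1l}/w_{2l}$ lie in $[\chi^{-1/2},\chi^{1/2}]$. Then scale each column to have minimum one. This gives $\kappa(\mathbf W)\le\sqrt\chi$, so the bounds coincide, since $\Psi$ is increasing. The case $L=2$ follows because $\kappa$ and $\chi$ are invariant under transposition. ∎

### F. Proof of Theorem 4

We may assume $\kappa>1$. Throughout, $\mathbf X^1,\mathbf X^2,\dots$ are independent copies of a random vector with finitely many values, all with entries in $[1,\kappa]$. Its mean is $\bar{\mathbf w}$, and

$$\hat{\mathbf w}=\frac1k\sum_{a=1}^k\mathbf X^a,\qquad\mathbf Y=\hat{\mathbf w}/\bar{\mathbf w}.$$

We will use $\kappa=(1+\sqrt{kx})^2\le2+2kx$.

*1) Reduction of the upper bound.* Scale the weights into $[1,\kappa]$, fix $r\ge1$, and write $\mathcal D_k=r\gamma$. Given $\boldsymbol\theta\in\Delta_J$, let each $\mathbf X^a$ be a row of $\mathbf W$ drawn according to $\boldsymbol\theta$. The sample involves at most $k$ constraints. So, by Lemma 3, $\phi(r\gamma,\hat{\mathbf w})$ is at most the average of the sampled budgets. Taking expectations and applying Lemma 4,

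$$\boldsymbol\theta^\top\bar{\mathbf P}\ge\sum_lq_l\,\mathbb E\,\Phi_{l,\boldsymbol\pi^l}(r,\mathbf Y).$$

By Lemma 3, $\mathcal S\ge\gamma$ follows if we always have $\mathbb E[1/Z]\ge1$, where

$$Z=\frac{\pi_l}{rY_l}+\sum_{i\ne l}\frac{\pi_i}{r^2Y_i}.$$

*2) Moment estimates.* A variable in $[1,\kappa]$ with mean $m$ has variance at most $(m-1)(\kappa-m)\le m(\sqrt\kappa-1)^2$. Since also $Y_i\ge1/\bar w_i$,

$$\operatorname{Var}Y_i\le\frac{x}{\bar w_i},\qquad\mathbb E\frac1{Y_i}=1+\mathbb E\frac{(Y_i-1)^2}{Y_i}\le1+x.\tag{9}$$

For $r=1+x$, this gives $\mathbb EZ\le1$. Jensen's inequality then proves $\Gamma_k(\kappa)\le1+x$.

Now let $x\ge1$ and $r=4x^{2/3}$. If $\bar w_l\le r$, then $rY_l\ge1$. So $\mathbb EZ\le\pi_l+(1-\pi_l)(1+x)/r^2\le1$, and Jensen's inequality applies again.

Suppose instead that $\bar w_l>r$. We claim that, for all $a,b\le k$,

$$\mathbb E[1/Y_i\mid\mathbf X^a,\mathbf X^b]\le3+9x.$$

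For $k\le2$, this follows from $1/Y_i\le\kappa\le2+4x$. For $k\ge3$, discard two draws that include $a$ and $b$. The normalized average $Y_i'$ of the rest is independent of them and satisfies $Y_i\ge Y_i'/3$. Applying (9) with $k-2$ draws gives $\mathbb E[1/Y_i']\le1+3x$, which proves the claim.

Expanding $Y_l^2$ as a sum over pairs $(a,b)$ now yields

$$\mathbb E\frac{Y_l^2}{Y_i}\le(3+9x)\,\mathbb EY_l^2\le12x\Big(1+\frac xr\Big)\le15x^{4/3}\le r^2.$$

Hence $\mathbb E[Y_l^2Z]\le\pi_l/r+1-\pi_l\le1$. By Cauchy–Schwarz,

$$1=(\mathbb EY_l)^2\le\mathbb E[Y_l^2Z]\;\mathbb E[1/Z]\le\mathbb E[1/Z].$$

Thus $\Gamma_k(\kappa)\le4x^{2/3}$ for $x\ge1$, which completes the upper bounds.

*3) Reduction of the lower bound.* Index the coordinates of $\mathbf X^a$ by $0,\dots,n$. We claim that, for $r\ge1$ and any probability vector $\boldsymbol\pi$,

$$\mathbb E\,\Phi_{0,\boldsymbol\pi}(r,\mathbf Y)<1\quad\Longrightarrow\quad\Gamma_k(\kappa)>r.\tag{10}$$

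Take the star with hub $0$ and $\mathbf c=\boldsymbol\pi\circ\bar{\mathbf w}$. By (5), we can fix $R$ such that

$$P:=\mathbb E\,\phi_R(r,\hat{\mathbf w})<\phi_R(1,\bar{\mathbf w}).$$

Let $J\ge k$. For each possible outcome $\omega$ of $(\mathbf X^1,\dots,\mathbf X^J)$, take one copy of this star. Divide its power gains by $\Pr(\omega)$, which multiplies its required powers by $\Pr(\omega)$. Give its streams the weights $\mathbf X^j(\omega)$ in constraint $j$. Different copies do not interfere, so the whole network has

$$\phi(\gamma,\mathbf W^\top\boldsymbol\theta)=\mathbb E\,\phi_R\Big(\gamma,\sum_j\theta_j\mathbf X^j\Big).$$

This is concave and symmetric in $\boldsymbol\theta$. Among vectors supported on $k$ given indices, the uniform one therefore maximizes it. Setting every budget equal to $P$, Lemma 3 gives $\mathcal D_k\ge r$.

For $\boldsymbol\theta$ uniform on all $J$ indices, the law of large numbers gives $\phi(1,\mathbf W^\top\boldsymbol\theta)\to\phi_R(1,\bar{\mathbf w})>P$ as $J\to\infty$. So $\mathcal S<1$ for large $J$, proving (10).

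*4) The case $x\le32$.* Let the coordinates be independent, with values in $\{1,\kappa\}$ and mean $2\kappa/(\kappa+1)$. Take $\pi_0=0$ and $\pi_i=1/n$ for $i\ge1$. As $n\to\infty$, bounded convergence gives $\mathbb E\Phi_{0,\boldsymbol\pi}(r,\mathbf Y)\to r^2/\mathbb E[1/Y_1]$. So (10) implies $\Gamma_k(\kappa)^2\ge\mathbb E[1/Y_1]$.

Here

$$s:=\operatorname{Var}Y_1=\frac{(\kappa-1)^2}{4\kappa k}\ge\frac x4.$$

A single normalized draw exceeds its mean by at most $(\kappa-1)/2$. Hence $\mathbb E(Y_1-1)^3\le s(\kappa-1)/(2k)\le s(\frac12+x)$. By Cauchy–Schwarz,

$$\mathbb E\frac1{Y_1}-1=\mathbb E\frac{(Y_1-1)^2}{Y_1}\ge\frac{s^2}{\mathbb E[Y_1(Y_1-1)^2]}\ge\frac{s}{\frac32+x}\ge\frac{x}{6+4x}=:u.$$

For $x\le1$, we have $u\ge x/10$. On $[1,32]$, the function $x^{1/3}/(6+4x)$ decreases and stays above $1/43$. So $u\ge\min\{x,x^{2/3}\}/43$. Since $u\le1/4$, we have $\sqrt{1+u}-1\ge u/2.2$, and the lower bound follows.

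*5) The case $x>32$.* Put $M=\kappa/k\ge x$. Again take independent coordinates in $\{1,\kappa\}$. Coordinate $0$ equals $\kappa$ with probability $M^{-1/3}/k$, and each other coordinate does so with probability $1/(2k)$.

Then $\bar w_0\ge M^{2/3}$ and $\Pr(\hat w_0\ne1)\le M^{-1/3}$. For $i\ge1$, we have $\bar w_i\ge M/2$ and $\Pr(\hat w_i=1)\ge1/2$, so $v:=\mathbb E[1/Y_i]\ge M/4$.

Take $\pi_0=1/2$ and $\pi_i=1/(2n)$ for $i\ge1$. Letting $n\to\infty$ and splitting on the event $\hat w_0=1$,

$$\mathbb E\,\Phi_{0,\boldsymbol\pi}(r,\mathbf Y)\to\mathbb E\Big[\Big(\frac1{2rY_0}+\frac v{2r^2}\Big)^{-1}\Big]\le\frac{2r}{M^{2/3}}+\frac{8r^2}{M^{4/3}}.$$

For $r=M^{2/3}/5$, the right side is $18/25$. By (10), $\Gamma_k(\kappa)\ge x^{2/3}/5$. Since $x^{2/3}>10$, we obtain $\Gamma_k(\kappa)-1\ge x^{2/3}/10$. ∎

### G. Proof of Theorem 5

Scale $\mathbf W$ as in Lemma 1, and write $\kappa=\kappa(\mathbf W)$.

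*Upper bound.* Let constraint $j$ have the smallest budget. An optimal design for $\mathcal S^{\{j\}}$ has $\mathbf 1^\top\mathbf p\le\bar P_j$, so $\mathbf p/\kappa$ satisfies every constraint. Dividing all powers by $\kappa$ lowers each SINR by at most a factor $\kappa$. Hence $\mathcal D_k\le\mathcal D_1\le\kappa\mathcal S$.

*Lower bound.* For $L=1$, we have $\kappa=1$ and there is nothing to prove. For $L\ge2$, consider the following network.

- Stream $1$ has one transmit antenna, $L$ receive antennas, and direct channel $(1,R,\dots,R)^\top$.
- Each stream $i\ge2$ has two transmit antennas, one receive antenna, and direct channel $(1,R)$.
- The second antenna of transmitter $i\ge2$ reaches antenna $i$ of receiver $1$ with amplitude $R^3$. All other cross channels vanish.

We establish two properties.

(a) *For every $l$, the target $\gamma$ is achieved with $p_l=\gamma$ and $p_i=\gamma/R^2$ for $i\ne l$.*

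Let receiver $1$ use only its antenna $l$. If $l\ge2$, let transmitter $l$ use only its first antenna. Let every other transmitter $i\ge2$ use only its second antenna. No stream then sees interference, and every SINR equals $\gamma$.

(b) *If $0<\gamma'<\gamma$ and $R$ is large enough, no design with all $p_l\le\gamma'$ achieves $\gamma$.*

Suppose such a design exists. Let $\eta=\sqrt\gamma-\sqrt{\gamma'}$, and write $\sqrt{p_i}\mathbf u_i=(a_i,b_i)^\top$ for $i\ge2$. Since $|a_i+Rb_i|\ge\sqrt\gamma$ and $|a_i|\le\sqrt{\gamma'}$, we have $|b_i|\ge\eta/R$. The interference covariance at receiver $1$ is diagonal, so every receive beamformer gives

$$\mathsf{SINR}_1\le p_1\Big(1+\sum_{i\ge2}\frac{R^2}{1+R^6|b_i|^2}\Big)\le\gamma'\Big(1+\frac{L-1}{R^2\eta^2}\Big).$$

This is below $\gamma$ for large $R$, a contradiction.

Now set all budgets to one, and let $R\to\infty$. Every row of $\mathbf W$ contains a $1$, so (a) gives $\liminf\mathcal D_1\ge1$. Every column contains $\kappa$, so a design satisfying all constraints has $p_l\le1/\kappa$ for all $l$. Then (b) gives $\limsup\mathcal S\le1/\kappa$. This proves the first statement.

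The matrix $\mathbf 1\mathbf 1^\top+(\kappa-1)\mathbf I$ already has the form in Lemma 1, and any $J-1$ of its rows share a column of ones. So (a) gives $\liminf\mathcal D_{J-1}\ge1$, which proves the second statement. ∎
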